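# On Reward-Free RL with Adaptively Designed Rewards: Linear MDP and Markov Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards are often designed by trial and error: a designer inspects the policy that one reward produces and then writes the next. Reward-free reinforcement learning (RL) is meant to support this loop with a single dataset. With function approximation, however, known guarantees require the reward either to be independent of the data or to lie in a small class. We determine the cost of removing both restrictions. For a linear MDP with dimension $d$ and horizon $H$, we give a polynomial-time algorithm that explores once and then returns $\varepsilon$-optimal policies for $M$ arbitrary, adaptively chosen rewards. Up to logarithmic factors, it uses $dH\sqrt M/\varepsilon+\mathrm{poly}(d,H)\,\varepsilon^{-2-o(1)}$ episodes. We prove that every algorithm needs $\Omega(dH\sqrt M/\varepsilon)$ episodes, so the first term is optimal in all four parameters. Both bounds extend to zero-sum Markov games. The algorithm explores by using the planner's own error bar as the reward, and it repairs overfitting by reweighting the stored episodes.

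## 1 Introduction

In applications of reinforcement learning (RL), the first reward function is seldom the last. A designer trains a policy, observes some unwanted behavior, and revises the reward. Collecting new data after every revision is expensive. Reward-free RL addresses this cost by exploring the environment once, before any reward is known, and serving all later rewards from the stored data.

For tabular MDPs, Jin et al. (2020a) show that one dataset serves any number of adaptively chosen rewards, and they point to trial-and-error design as a reason to want this guarantee. Their sample complexity is polynomial in the number of states. For large state spaces, two kinds of results are available. Wang et al. (2020) and Wagenmaker et al. (2022) handle rewards that are linear in the transition features. Qiu et al. (2021) allow an arbitrary bounded reward, but their concentration argument treats it as a fixed function.

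Neither kind covers a designer who writes unrestricted rewards after seeing earlier policies. Those policies carry information about the dataset, so later rewards depend on the data used to plan for them. Keeping a separate dataset for each of $M$ rewards avoids the dependence but multiplies the cost by $M$. The general tools of adaptive data analysis do better, but they use $\widetilde O(\sqrt M/\varepsilon^2)$ samples even to estimate $M$ scalar means (Bassily et al., 2016). To our knowledge, the following question has not been answered:

> *How many episodes of reward-free exploration are needed to plan for $M$ arbitrary rewards, each chosen after seeing the policies for the previous ones?*

**Contributions.** For linear MDPs, we prove that the cost of adaptivity is $\widetilde\Theta(dH\sqrt M/\varepsilon)$ episodes. The upper bound is achieved in polynomial time, with an additive term $\mathrm{poly}(d,H)\,\varepsilon^{-2-o(1)}$ that depends on $M$ only through logarithms. The lower bound holds with two actions and unlimited computation. For fixed $d$ and $H$, as many as $1/\varepsilon^2$ adaptive rewards therefore cost only a factor $\varepsilon^{-o(1)}$ more than a single reward. The same results hold for zero-sum Markov games.

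Our exploration follows the central idea of Qiu et al. (2021), which builds on Wang et al. (2020). The planner's error bar, divided by $H$, serves as the exploration reward, and its monotonicity transfers the guarantee from exploration to planning. We apply this idea to an estimator in which no single episode has much influence. Our second ingredient is a mechanism that lets the designer overfit the stored sample and then corrects the sample by reweighting it. As a special case, it answers $M$ adaptive statistical queries with $\widetilde O(\sqrt M/\varepsilon+\varepsilon^{-2-o(1)})$ samples.

**Related Work.** Tabular reward-free exploration is studied by Jin et al. (2020a), Kaufmann et al. (2021), and Ridel and Cohen (2026). When the rewards are fixed independently of the data, their number enters only logarithmically (Zhang et al., 2020). For linear rewards, Wagenmaker et al. (2022) obtain the leading term $\widetilde O(d^2H^5/\varepsilon^2)$. For one arbitrary reward, the result of Qiu et al. (2021) specializes to $\widetilde O(d^3H^6/\varepsilon^2)$, which yields $\widetilde O(Md^3H^6/\varepsilon^2)$ for our problem.

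Dwork et al. (2015a) and Bassily et al. (2016) use differential privacy to answer adaptive queries. Fingerprinting attacks (Hardt and Ullman, 2014; Steinke and Ullman, 2015) give an $\Omega(\sqrt M/\varepsilon)$ lower bound for general mechanisms, and our lower bound adapts these attacks to a learner that outputs only policies. Stronger lower bounds in $\varepsilon$ are known for mechanisms that prevent overfitting to the sample or stay close to its empirical means (Nissim et al., 2018; Lyu and Talwar, 2025). Our mechanism does neither.

Several of our tools have precedents. Checking an answer against held-out data appears in Dwork et al. (2015b) and Rogers et al. (2020). Updating weights only after a failed check is the scheme of Hardt and Rothblum (2010), and our bound on the number of updates resembles the dense model theorem (Reingold et al., 2008). Our privacy accounting combines moment bounds (Bun and Steinke, 2016) with charging only for failed checks (Cohen and Lyu, 2023). Our covariance weights are a batched form of online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023), and Chen et al. (2025) use a related weighting for private regression. Adding one exploration policy per round follows Agarwal et al. (2020).

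## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A=(x^\top Ax)^{1/2}$, and $\Pi_{[a,b]}$ for clipping to $[a,b]$. The notation $\widetilde O$ hides polylogarithmic factors in $d,H,M,1/\varepsilon,1/\delta$ and the number of actions.

### 2.1 Linear Markov Decision Process

An episodic MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H\ge2$, a fixed initial state $s_1$, and unknown transitions $\mathbb P_1,\dots,\mathbb P_{H-1}$. None of our upper bounds depends on $|\mathcal S|$. We write $z=(s,a)$.

A reward is any collection $r=\{r_h\}_{h=1}^H$ of functions $r_h:\mathcal S\times\mathcal A\to[0,1]$. Policies are Markov and may be randomized. The value of $\pi$ is $V_1^\pi(s_1,r)=\mathbb E_\pi\sum_h r_h(z_h)$, and $V_1^*(s_1,r)$ is the optimal value.

**Assumption 2.1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi(z)\|\le1$, and there are unknown maps $\mu_h:\mathcal S\to\mathbb R^d$, such that $\mathbb P_h(s'\mid z)=\langle\phi(z),\mu_h(s')\rangle$. Moreover, $\|\sum_{s'}\mu_h(s')f(s')\|\le\sqrt d$ for every $f:\mathcal S\to[-1,1]$.

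This is the transition model of Jin et al. (2020b). We impose no structure on the rewards.

### 2.2 Adaptively Designed Rewards

The learner first explores for at most $N$ episodes without rewards. Then, for $t=1,\dots,M$, a designer submits a reward $r^t$, and the learner returns a policy $\hat\pi^t$ without further interaction. The designer may be randomized and may know the MDP, the algorithm, and all earlier outputs. It does not see the learner's data or random coins. The learner *succeeds* if

$$V_1^*(s_1,r^t)-V_1^{\hat\pi^t}(s_1,r^t)\le\varepsilon\qquad\text{for all }t\in[M].$$

### 2.3 Zero-Sum Markov Game

In a zero-sum Markov game, a second player chooses $b$ from a finite set $\mathcal B$ and minimizes the reward. We write $z=(s,a,b)$ and impose Assumption 2.1 on these triples. A pair $(\pi,\nu)$ is an $\varepsilon$-approximate Nash equilibrium (NE) if

$$\max_{\pi'}V_1^{\pi',\nu}(s_1,r)-\min_{\nu'}V_1^{\pi,\nu'}(s_1,r)\le\varepsilon.$$

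The learner controls both players during exploration. It succeeds if all $M$ outputs are $\varepsilon$-approximate NEs.

## 3 Single-Agent MDP Setting

Fix $\varepsilon,\delta\in(0,1]$. For sufficiently large absolute constants $C_1$ and then $C_2$, set

$$\eta=\frac{\varepsilon}{32},\qquad \lambda=\frac1{dH^2},\qquad \bar K=\Big\lceil C_1dH\log\frac{dH}{\eta}\Big\rceil,\qquad \iota=C_2\log\frac{dH|\mathcal A|M}{\varepsilon\delta},$$

and let $n_0=\lceil36dH^2\bar K^2\iota/\eta^2\rceil$.

### 3.1 Exploration Phase

Let $\mathrm{Opt}(r,\varepsilon')$ be a routine that interacts with the MDP and, for a known reward $r$, returns an $\varepsilon'$-optimal policy with probability at least $1-e^{-\iota}$. Lemma D.1 supplies such a routine.

**Algorithm 1: Exploration Phase**

1. Set $\Lambda_h^1=\lambda I$ for all $h<H$.
2. For $k=1,2,\dots$:
   - Define $w_h^k(z)=\|\phi(z)\|_{(\Lambda_h^k)^{-1}}$ and $u_h^k=\min\{w_h^k,H\}$ for $h<H$. Let $u_H^k=0$.
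   - Compute $\pi^k=\mathrm{Opt}(u^k/H,\eta/H)$.
   - Run $\pi^k$ for $n_0$ episodes, and let $\hat{\mathbb E}^k$ be their empirical mean.
   - Set $\Lambda_h^{k+1}=\Lambda_h^k+\eta^{-1}\hat{\mathbb E}^k\big[\phi(z_h)\phi(z_h)^\top/w_h^k(z_h)\big]$ for $h<H$.
   - If $\hat{\mathbb E}^k\sum_hu_h^k(z_h)\le\eta$, leave the loop.
3. Let $K$ be the last value of $k$. Set $\Lambda_h=\Lambda_h^{K+1}$ and $\alpha=\eta/K$.
4. Collect $L$ *tiers* of $n$ independent *records* each, with $L$ and $n$ as in Section 3.3. A record $(k,z_1,\dots,z_H)$ is generated by drawing $k$ uniformly from $[K]$ and running $\pi^k$.

The division is well defined because Assumption 2.1 forces $\phi(z)\ne0$. We write $\mathbb E$ for the expectation over a fresh record, $\hat{\mathbb E}_\ell$ for the empirical mean over tier $\ell$, and $\hat{\mathbb E}^{\rm des}=K^{-1}\sum_k\hat{\mathbb E}^k$. Define

$$w_h(z)=\|\phi(z)\|_{\Lambda_h^{-1}},\qquad u_h=\min\{w_h,H\},\qquad g_h(k,z)=\frac{\Lambda_h^{-1/2}\phi(z)}{w_h^k(z)}.$$

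The monotonicity $w_h\le w_h^k$ serves two purposes. It bounds the final bonus by the exploration bonus. It also gives $\|g_h\|\le1$, which limits the influence of each record, even at states that are hard to reach.

### 3.2 Planning Phase

The planner splits each value function into two parts. One part belongs to a $d$-parameter family and can be estimated uniformly. The remainder depends on the reward in an arbitrary way, but it takes values in $[0,1]$. Only the remainder needs protection against adaptivity, and this saves a factor of $H$.

**Algorithm 2: Planning Phase for a Reward $r$**

1. Set $f_H=0$. Whenever $f_h$ is defined, let $Q_h=r_h+f_h$, $V_h(s)=\max_aQ_h(s,a)$, and $W_h(s)=\max_af_h(s,a)$.
2. For $h=H-1,\dots,1$:
   - Submit $q=g_h(k,z_h)\,(V_{h+1}-W_{h+1})(s_{h+1})$ to Algorithm 3 and receive $y$.
   - Set $\theta_h=\alpha^{-1}\Lambda_h^{-1/2}\big(y+\hat{\mathbb E}^{\rm des}[g_h(k,z_h)W_{h+1}(s_{h+1})]\big)$.
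   - Set $f_h(z)=\Pi_{[0,H-h]}[\phi(z)^\top\theta_h]$.
3. Return the policy that is greedy with respect to $\{Q_h\}$.

### 3.3 Answering the Queries

The *step-$h$ window* of a record is $(k,z_h,z_{h+1})$. A *step-$h$ query* is a map $q$ from such windows to the unit ball of $\mathbb R^d$. The task is to estimate $\mathbb Eq$. Set

$$L=1+\big\lceil\sqrt{\log(1/\alpha)}\big\rceil,\qquad \tau_\ell=7^{\ell-L}\alpha,\qquad \rho=\big\lceil(4/\tau_0)^{1/(L-1)}\big\rceil,$$

$$R_\ell=\rho^{2(\ell-1)},\qquad \gamma_\ell=\min\Big\{1,\frac{\tau_0\sqrt{R_\ell}}4\Big\},\qquad n=\Big\lceil200\,\iota^2\Big(\frac{\sqrt M}{\alpha}+\frac{2^L\rho+Kd^2}{\tau_0^2}\Big)\Big\rceil .$$

In particular, $R_1=1$ and $\gamma_L=1$.

Each pair $(h,\ell)$ has a weight function $\omega_{h,\ell}$ on windows. It starts at $1$ and persists across all queries. Tier $L$ produces the answers, and each tier $\ell\ge2$ is checked against the tier below it. The weights need to be stored only at the sampled windows.

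**Algorithm 3: Answering a Step-$h$ Query $q$**

Write $m_\ell=\hat{\mathbb E}_\ell[\omega_{h,\ell}\,q]$, always computed with the current weights.

1. For $\ell=2,\dots,L$, repeat the following until the test accepts:
   - *Test.* Let $b=m_\ell-m_{\ell-1}$ and draw a standard logistic variable $\xi$. Accept if $\|b\|+(\tau_0/\iota)\xi\le5\tau_{\ell-1}$, and reject otherwise.
   - *Correction.* On rejection, draw $\zeta'\sim N(0,(\tau_0/\iota)^2I)$, let $v=b+\zeta'$, and set
   $$\omega_{h,\ell}\leftarrow\Pi_{[1-\gamma_\ell,\,1+\gamma_\ell]}\big[\omega_{h,\ell}-\langle v,q\rangle/16\big].$$
   - If $(h,\ell)$ has now had $R_\ell$ corrections in total, halt and declare failure.
2. Draw $\zeta\sim N(0,(\alpha/\iota)^2I)$ and return $y=m_L+\zeta$.

### 3.4 Theoretical Results for Single-Agent MDP

We first state the guarantee for Algorithm 3, which does not depend on how the policies $\pi^k$ were chosen.

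**Proposition 3.1.** Under Assumption 2.1, let the records be drawn independently from the uniform mixture of any $K$ Markov policies. Let $\alpha\in(0,1/2]$ and $\iota\ge C\log(dHKM/(\alpha\delta))$ for a large absolute constant $C$. Suppose an analyst, who accesses the records only through the answers, asks at most $M$ queries for each step $h<H$. With probability at least $1-\delta$, Algorithm 3 never halts and every answer satisfies $\|y-\zeta-\mathbb Eq\|\le\alpha$.

For $H=2$ and $d=K=1$, the state $s_2$ has an arbitrary distribution. The proposition then answers $M$ adaptive statistical queries to accuracy $2\alpha$ with $\widetilde O\big(\sqrt M/\alpha+\alpha^{-2}e^{O(\sqrt{\log(1/\alpha)})}\big)$ samples.

**Theorem 3.2 (Upper bound).** Under Assumption 2.1, Algorithms 1–3 succeed against every designer with probability at least $1-\delta$. The number of episodes is

$$N=\widetilde O\left(\frac{dH\sqrt M}{\varepsilon}+\frac{d^4H^7+d^5H^3\,e^{O(\sqrt{\log(dH/\varepsilon)})}}{\varepsilon^2}\right).$$

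Given evaluation access to $\phi$ and the rewards, the running time is polynomial in $N$, $M$, and $|\mathcal A|$.

**Theorem 3.3 (Lower bound).** Let $d\ge2$, $H\ge3$, $M\ge1$, and $0<\varepsilon\le H/200$. Suppose a learner uses at most $N$ episodes and succeeds with probability at least $0.9$ against every designer, on every finite two-action MDP satisfying Assumption 2.1. Then

$$N\ge\frac{dH\sqrt M}{20000\,\varepsilon}.$$

This holds even if the learner has unlimited computation and receives the full table of each reward.

The two bounds agree up to logarithms once $M\ge\mathrm{poly}(d,H)\,\varepsilon^{-2-o(1)}$. A single reward already needs $\Omega(1/\varepsilon^2)$ episodes by the usual biased-coin argument. Thus, for fixed $d$, $H$, and $|\mathcal A|$, the complexity is $\sqrt M/\varepsilon+1/\varepsilon^2$ for every $M$, up to logarithms and a factor $\varepsilon^{-o(1)}$ in the second term.

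Letting $M\to\infty$ in Theorem 3.3 also shows that the unlimited reuse available in tabular MDPs is impossible in linear MDPs with unrestricted rewards.

## 4 Zero-Sum Markov Game Setting

As in Qiu et al. (2021), exploration treats $(a,b)$ as a single action. We run Algorithm 1 with action set $\mathcal A\times\mathcal B$. Let $\mathrm{val}$ denote the value of a zero-sum matrix game. In Algorithm 2, we use

$$V_h(s)=\mathrm{val}\,Q_h(s,\cdot,\cdot),\qquad W_h(s)=\mathrm{val}\,f_h(s,\cdot,\cdot),$$

and return the policy pair that plays an NE of $Q_h(s,\cdot,\cdot)$ at each state.

**Theorem 4.1.** Under Assumption 2.1, with probability at least $1-\delta$, this algorithm returns an $\varepsilon$-approximate NE for each of $M$ adaptively chosen rewards. It uses the number of episodes stated in Theorem 3.2 and runs in polynomial time. The lower bound of Theorem 3.3 also holds for zero-sum Markov games.

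## 5 Theoretical Analysis

This section outlines the arguments. The appendices contain the full proofs.

### 5.1 Proof Sketch of Proposition 3.1

The usual approach takes a privacy parameter of order $\alpha$, so that empirical means stay within $\alpha$ of population means. This costs $\sqrt M/\alpha^2$ samples. Our top tier has a constant privacy parameter and costs only $\sqrt M/\alpha$. Its empirical means can be badly wrong, but for nonnegative functions they remain correct up to a constant factor in expectation.

This weaker property suffices for repair. The corrections perform online gradient descent on the weights. If tier $\ell$ needed many more than $(\gamma_\ell/\tau_0)^2$ corrections, their sum would be a function whose population mean cannot be matched by any weights in $[1-\gamma_\ell,1+\gamma_\ell]$. Privacy at level $\gamma_\ell$ rules this out. The tier below pays only for these corrections, so it can afford a smaller privacy parameter. After $L-1$ such reductions, we reach a tier that needs no correction.

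Using each episode at all $H$ steps could cost another factor of $\sqrt H$ through composition. We avoid this loss by resampling only two consecutive entries of a record, which affects only three steps. By the linear structure, the conditional laws of these entries lie in a low-dimensional space, so their average approaches the population law in total variation.

### 5.2 Proof Sketches of Theorems 3.2 and 4.1

Dividing by $w_h^k$ makes the log-determinant of $\Lambda_h^k$ grow with the first power of the bonus. After $\widetilde O(dH)$ rounds, every policy has expected total bonus $O(\varepsilon)$. Query accuracy $\alpha=\eta/K$ then gives Bellman error at most $5u_h$, except on states that all policies rarely visit. The leading cost is $\widetilde O(\sqrt M/\alpha)=\widetilde O(dH\sqrt M/\varepsilon)$.

### 5.3 Proof Sketch of Theorem 3.3

We construct $\Theta(dH)$ separate decisions. Each concerns a lottery that is triggered with probability $p=\Theta(\varepsilon/H)$. The learner sees $O(Np/d)$ outcomes per lottery on average. A fingerprinting attack makes these outcomes useless unless there are $\Omega(\sqrt M)$ of them.

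## 6 Conclusion

Adaptive reward design costs $\widetilde\Theta(dH\sqrt M/\varepsilon)$ episodes in linear MDPs and zero-sum Markov games, in addition to a term that is nearly independent of $M$. We have not optimized the powers of $d$ and $H$ in that term, and we do not know whether its factor $\varepsilon^{-o(1)}$ is necessary. Our lower bound uses a state space exponential in $M$, so sharper bounds may hold for smaller state spaces.

## Appendix A. Proofs for the Query Mechanism

We condition on the analyst's coins, so the analyst is deterministic. The symbols $\mathbf E$ and $\Pr$ refer to the randomness of the whole experiment.

We analyze a *monitored run*, in which the loop of Algorithm 3 starts at $\ell=1$ with $m_0=\mathbb Eq$. Since $R_1=1$, a rejection at tier 1 halts this run. If the monitored run does not halt, it gives the same answers as the actual run with the same noise. It therefore suffices to prove the proposition for the monitored run.

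The *transcript* $T$ lists all test outcomes, correction vectors $v$, and answers $y$. Every prefix of $T$ determines the current query, all weight functions, and the next operation. There are at most $HL(M+R_L)$ tests.

### A.1 Lemmas

**Lemma A.1 (Stability).** Fix $h$ and $\ell$. Consider two datasets that differ only in the entries $(z_h,z_{h+1})$ of one record in tier $\ell$. Their transcripts $T$ and $T'$ satisfy, for every function $G$ with values in $[0,1]$,

$$\mathbf EG(T)\le(1+\gamma_\ell)\,\mathbf EG(T')+e^{-\iota}.$$

*Proof.* Fix a common transcript prefix. The weights lie in $[0,2]$, so $m_\ell$ changes by at most $\Delta=4/n$. It changes only for queries at steps $h-1$, $h$, and $h+1$. At these steps, the affected operations are the tests and corrections of tiers $\ell$ and $\ell+1$, and the answers if $\ell=L$. In total, there are at most $6R_{\ell+1}$ affected rejections.

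Let $\chi=4\iota/\gamma_\ell\ge1$, $\Delta_0=\Delta\iota/\tau_0$, and $\Delta_1=\Delta\iota/\alpha$. The definition of $\rho$ gives $\rho^{L-1}\le2^{L+1}/\tau_0$. Hence

$$\sqrt{R_{\ell+1}}/\gamma_\ell\le\max\{\rho^L,\,4\rho/\tau_0\}\le2^{L+1}\rho/\tau_0 .$$

By the choice of $n$ and the identity $\gamma_L=1$,

$$\chi^2\big(36R_{\ell+1}\Delta_0^2+3M\Delta_1^2\,\mathbf 1\{\ell=L\}\big)\le\frac{256\,(144+3)}{200^2}\le1.\tag{1}$$

In particular, $\chi\Delta_0\le1/6$.

Let $Z_i$ be the log-likelihood ratio of operation $i$ given the prefix. We take conditional expectations under the first dataset. For an affected correction, the Gaussian moment formula gives

$$\mathbf Ee^{\chi Z_i}\le e^{\chi(\chi+1)\Delta_0^2/2}\le e^{\chi^2\Delta_0^2}.$$

For an affected answer, the same holds with $\Delta_1$.

For an affected test, the rejection indicator $Y$ has log-odds $x$ under the first dataset and $x-y$ under the second, where $|y|\le\Delta_0$. Write $A(x)=\log(1+e^x)$ and $p=A'(x)$. For $c\le1$,

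$$A(x+c)-A(x)=\log\big(1+p(e^c-1)\big)\le p(c+c^2).$$

Put $\kappa=5\chi^2\Delta_0^2$, which is at most $\chi\Delta_0$. Then

$$\begin{aligned}\log\mathbf Ee^{\chi Z_i-\kappa Y}&=A(x+\chi y-\kappa)-A(x)+\chi\big(A(x-y)-A(x)\big)\\&\le p\big(-\kappa+(\chi y-\kappa)^2+\chi y^2\big)\le0.\end{aligned}$$

Charge $5\chi^2\Delta_0^2$ for each affected rejection, $\chi^2\Delta_0^2$ for its correction, and $\chi^2\Delta_1^2$ for each affected answer. The bounds above show that $\exp(\chi\sum_iZ_i-\text{charges so far})$ is a supermartingale. By (1), the total charge never exceeds $1$.

Thus $Z=\sum_iZ_i$ satisfies $\mathbf Ee^{\chi Z}\le e$, and $\Pr(Z>\gamma_\ell/2)\le e^{1-2\iota}\le e^{-\iota}$. On the complementary event, the likelihood ratio is at most $e^{\gamma_\ell/2}\le1+\gamma_\ell$. ∎

Fix $(h,\ell)$. For the $j$-th record of tier $\ell$, let $B_j$ be the conditional law of its step-$h$ window given its index $k$ and all entries other than $z_h$ and $z_{h+1}$. Let $\bar B_{h,\ell}=n^{-1}\sum_jB_j$. We write $BF$ for the mean of $F$ under $B$.

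**Lemma A.2 (Conditional laws).** With probability at least $1-e^{-\iota}$, every step-$h$ query $q$ satisfies $\|\bar B_{h,\ell}\,q-\mathbb Eq\|\le\tau_0$.

*Proof.* Write $z=(s,a)$ and $z'=(s',a')$. By the Markov property, $B_j(k,z,z')$ is proportional to

$$\mathbf 1\{k=k_j\}\,\langle\phi(z^j_{h-1}),\mu_{h-1}(s)\rangle\;\pi_h^k(a|s)\,\mathbb P_h(s'|z)\,\pi^k_{h+1}(a'|s')\;\langle\phi(z'),\mu_{h+1}(s^j_{h+2})\rangle .$$

For $h=1$, the first inner product is replaced by $\mathbf 1\{s=s_1\}$. For $h=H-1$, the second is replaced by $1$.

Expanding the inner products shows that all $B_j$ lie in a fixed subspace of $\ell_1$ of dimension at most $Kd^2$. They are i.i.d. with $\ell_1$ norm one, and their mean is the law of the window. By Lemma D.2, with probability at least $1-e^{-\iota}$, the $\ell_1$ distance from $\bar B_{h,\ell}$ to that law is at most $(\sqrt{Kd^2}+\sqrt{2\iota})/\sqrt n\le\tau_0$. The claim follows because $\|q\|\le1$ pointwise. ∎

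**Lemma A.3 (Resampling).** Let $F_T$ be a function from step-$h$ windows to $[-1,1]$ that is determined by the transcript. Then

$$\mathbf E\Big[\hat{\mathbb E}_\ell\big[F_T-\gamma_\ell|F_T|\big]-\bar B_{h,\ell}F_T\Big]\le2e^{-\iota}.$$

*Proof.* Let $X$ be the window of record $j$, and draw a conditionally independent copy $X'\sim B_j$. Let $T'$ be the transcript obtained when $X'$ replaces $X$ in that record. The two windows are exchangeable given all remaining data. Hence, for any transcript-determined function $G_T$,

$$\mathbf EG_{T'}(X)=\mathbf EG_T(X')=\mathbf E[B_jG_T].$$

Condition on both datasets, and apply Lemma A.1 to the positive and negative parts of $F_T$, once in each direction. Averaging over the datasets gives

$$\mathbf EF_T^+(X)\le(1+\gamma_\ell)\mathbf E[B_jF_T^+]+e^{-\iota},\qquad \mathbf E[B_jF_T^-]\le(1+\gamma_\ell)\mathbf EF_T^-(X)+e^{-\iota}.$$

Multiply the first inequality by $1-\gamma_\ell$ and add the second. Since $F-\gamma|F|=(1-\gamma)F^+-(1+\gamma)F^-$ and $1-\gamma_\ell^2\le1$, averaging over $j$ proves the claim. ∎

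Let $\mathcal G$ be the event that the following three conditions hold.

1. The conclusion of Lemma A.2 holds for every $(h,\ell)$.
2. Every logistic variable satisfies $|\xi|\le\iota$.
3. At every correction, $|\langle\zeta',x\rangle|\le\tau_0\|x\|$ holds when $x$ is a coordinate vector, when $x$ is the value of $q$ at a record of the corrected tier, and when $x$ is $e:=m_\ell-\bar B_{h,\ell}\,q$, computed before the update.

The vectors in condition 3 are determined before $\zeta'$ is drawn. Logistic and Gaussian tail bounds therefore give

$$\Pr(\mathcal G^c)\le3HL(M+R_L)(n+d+2)\,e^{-\iota}.\tag{2}$$

**Lemma A.4 (Tests and corrections).** On $\mathcal G$, whenever tier $\ell$ accepts, $\|m_\ell-\mathbb Eq\|\le\tau_\ell$. Whenever it rejects,

$$\|b\|\ge4\tau_0,\qquad\langle v,e\rangle\ge\|b\|^2/8,\qquad\|v\|\le2\sqrt d\,\|b\|,$$

and $\langle v,q\rangle^2\le2\|b\|^2$ at every record of that tier.

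*Proof.* Fix a query and use induction on $\ell$, starting from $m_0=\mathbb Eq$. The weights of tier $\ell-1$ do not change while tier $\ell$ is processed. Acceptance implies $\|b\|\le6\tau_{\ell-1}$, so $\|m_\ell-\mathbb Eq\|\le7\tau_{\ell-1}=\tau_\ell$.

Rejection implies $\|b\|\ge4\tau_{\ell-1}\ge4\tau_0$. Also,

$$\|e-b\|=\|m_{\ell-1}-\bar B_{h,\ell}\,q\|\le\tau_{\ell-1}+\tau_0\le\|b\|/2.$$

It follows that

$$\langle v,e\rangle\ge\tfrac12\|b\|^2-\tau_0\cdot\tfrac32\|b\|\ge\tfrac18\|b\|^2.$$

Finally, $\|v\|\le\|b\|+\sqrt d\,\tau_0$, and $|\langle v,q\rangle|\le\|b\|+\tau_0\le\frac54\|b\|$ at the records. ∎

### A.2 Proof of Proposition 3.1

Fix $(h,\ell)$ and abbreviate $R=R_\ell$, $\gamma=\gamma_\ell$, and $\bar B=\bar B_{h,\ell}$. Let $\mathcal E$ be the event that this pair reaches $R$ corrections. This event is determined by the transcript.

On $\mathcal E$, index these corrections by $i\in[R]$, and let $\omega_i$ be the weight function just before correction $i$. Define $F_i=\langle v_i,q_i\rangle$ and $F=\sum_iF_i$.

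Clipping is non-expansive. So at each window, and for every $\omega^*\in[1-\gamma,1+\gamma]$,

$$(\omega_{i+1}-\omega^*)^2\le(\omega_i-\omega^*)^2-\tfrac18F_i(\omega_i-\omega^*)+\tfrac1{256}F_i^2 .$$

Sum over $i$, use $\omega_1=1$, and choose $\omega^*=1-\gamma\,\mathrm{sign}(F)$. This yields

$$\sum_i\omega_iF_i\le F-\gamma|F|+8\gamma^2+\frac1{32}\sum_iF_i^2 .$$

By definition, $\hat{\mathbb E}_\ell[\omega_iF_i]-\bar BF_i=\langle v_i,e_i\rangle$. On $\mathcal E\cap\mathcal G$, Lemma A.4 therefore gives

$$\hat{\mathbb E}_\ell\big[F-\gamma|F|\big]-\bar BF\ \ge\ \frac1{16}\sum_i\|b_i\|^2-8\gamma^2\ \ge\ \frac1{32}\sum_i\|b_i\|^2\ \ge\ \frac{\tau_0}{16\sqrt d}\sum_i\|v_i\| .$$

The middle step uses $8\gamma^2\le R\tau_0^2/2$ and $\sum_i\|b_i\|^2\ge16R\tau_0^2$.

Define $F_T=F/\sum_i\|v_i\|$ on $\mathcal E$ and $F_T=0$ otherwise. The denominator is almost surely positive. This function is determined by the transcript and takes values in $[-1,1]$.

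The quantity inside the expectation in Lemma A.3 is at least $\tau_0/(16\sqrt d)$ on $\mathcal E\cap\mathcal G$. It is zero outside $\mathcal E$, and it is always at least $-3$. Consequently,

$$\Pr(\mathcal E\cap\mathcal G)\le\frac{16\sqrt d}{\tau_0}\big(2e^{-\iota}+3\Pr(\mathcal G^c)\big).$$

Sum this bound over the at most $HL$ pairs and apply (2). The quantities $L$, $R_L$, $1/\tau_0$, and $n/\iota^2$ are bounded by a fixed polynomial in $dKM/\alpha$. Thus the probability that the run halts or $\mathcal G$ fails is at most $(dHKM/\alpha)^{O(1)}\iota^2e^{-\iota}\le\delta$. Otherwise, Lemma A.4 gives $\|m_L-\mathbb Eq\|\le\tau_L=\alpha$ at every answer. ∎

## Appendix B. Proofs for the Upper Bounds

### B.1 Lemmas

**Lemma B.1.** Algorithm 1 always has $K\le\bar K$. Moreover, $\|g_h\|\le1$ pointwise, and

$$\hat{\mathbb E}^{\rm des}\big[g_h(k,z_h)\phi(z_h)^\top\big]=\alpha\,\Lambda_h^{-1/2}(\Lambda_h-\lambda I).\tag{3}$$

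*Proof.* The bound on $g_h$ follows from $\Lambda_h\succeq\Lambda_h^k$. Summing the updates of $\Lambda_h^k$ gives (3).

For $A\succeq0$, we have $\det(I+A)\ge1+\mathrm{tr}A$. Hence, in any round that does not end the loop,

$$\prod_{h<H}\frac{\det\Lambda_h^{k+1}}{\det\Lambda_h^k}\ge\prod_{h<H}\big(1+\eta^{-1}\hat{\mathbb E}^kw_h^k\big)\ge1+\eta^{-1}\hat{\mathbb E}^k\sum_hu_h^k\ge2 .$$

On the other hand, $w_h^k(z)\ge\|\phi(z)\|/\|\Lambda_h^k\|^{1/2}$. This implies $\|\Lambda_h^{k+1}\|\le\|\Lambda_h^k\|+\eta^{-1}\|\Lambda_h^k\|^{1/2}$, and so $\|\Lambda_h^{k+1}\|^{1/2}\le\sqrt\lambda+k/(2\eta)$.

If the first $k$ rounds do not end the loop, comparing the two bounds gives

$$k\le2dH\log_2\big(1+k\sqrt d\,H/(2\eta)\big).$$

For large $C_1$, this forces $k<\bar K$. ∎

Let $\Psi_h$ consist of the following functions of a record, for all $\|\theta\|\le6dH$:

$$\Pi_{[0,H]}\big[\phi(z_h)^\top\theta\big]\qquad\text{and}\qquad\max_a\Pi_{[0,H-h-1]}\big[\phi(s_{h+1},a)^\top\theta\big].$$

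**Lemma B.2.** With probability at least $1-\delta/3$, both of the following hold.

(a) Every policy $\pi$ satisfies $\mathbb E_\pi\sum_{h<H}u_h(z_h)\le3\eta$.

(b) For all $h<H$ and $\psi\in\Psi_h$, we have $\|(\hat{\mathbb E}^{\rm des}-\mathbb E)[g_h\psi]\|\le\alpha$.

*Proof.* We argue conditionally on the past in each round $k\le\bar K$.

For (a), the policy $\pi^k$ maximizes $\mathbb E_\pi\sum_hu_h^k$ to within $\eta$, except with probability $e^{-\iota}$. The sum $\sum_hu_h^k$ lies in $[0,H^2]$, and $n_0\ge H^4\iota/\eta^2$. By Hoeffding's inequality, its empirical mean is within $\eta$ of its expectation, except with probability $2e^{-\iota}$. The stopping rule then gives $\sup_\pi\mathbb E_\pi\sum_hu_h^K\le3\eta$. Since $u_h\le u_h^K$, part (a) follows.

For (b), let $g_h^k(z)=(\Lambda_h^k)^{-1/2}\phi(z)/w_h^k(z)$. This unit-vector function is fixed before batch $k$ is drawn. Both families in $\Psi_h$ are bounded by $H$ and are $1$-Lipschitz in $\theta$.

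Take an $\eta/(4\bar K)$-net of the parameter ball, of size at most $e^{d\iota}$. By Lemma D.2 with $x=2d\iota$, the deviation $\|(\hat{\mathbb E}^k-\mathbb E_{\pi^k})[g_h^k\psi]\|$ is at most $\eta/(2\bar K)$ at all net points of both families, except with probability $2e^{-\iota}$. It is then at most $\eta/\bar K\le\alpha$ throughout $\Psi_h$.

Finally, $g_h(k,\cdot)=\Lambda_h^{-1/2}(\Lambda_h^k)^{1/2}g_h^k$, and the matrix in this expression has norm at most one. Averaging over $k\le K$ proves (b). The total failure probability is $O(\bar KHe^{-\iota})\le\delta/3$. ∎

For $V:\mathcal S\to[0,H]$, define $\theta_h^V=\sum_s\mu_h(s)V(s)$. Then $\mathbb P_hV=\phi^\top\theta_h^V$ and $\|\theta_h^V\|\le H\sqrt d$.

**Lemma B.3.** On the event of Lemma B.2, every $V:\mathcal S\to[0,H]$ satisfies

$$\big\|\alpha^{-1}\mathbb E[g_hV(s_{h+1})]-\Lambda_h^{1/2}\theta_h^V\big\|\le2.$$

*Proof.* We have $\mathbb E[g_hV(s_{h+1})]=\mathbb E[g_h\,\phi(z_h)^\top\theta_h^V]$, and $\phi(z_h)^\top\theta_h^V$ belongs to $\Psi_h$. By Lemma B.2(b) and (3), the left side is at most

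$$1+\lambda\|\Lambda_h^{-1/2}\theta_h^V\|\le1+\sqrt\lambda\,H\sqrt d=2.\qquad∎$$

For a step-$h$ answer with noise $\zeta$, call a state $s$ *exceptional* if some action $a$ satisfies $|\phi(s,a)^\top\Lambda_h^{-1/2}\zeta|>\alpha\,w_h(s,a)$.

**Lemma B.4.** With probability at least $1-\delta/3$, the following holds for every answer: $\|\zeta\|\le\alpha\sqrt d$, and under every policy, $s_h$ is exceptional with probability at most $\eta/H^2$.

*Proof.* Let $\varrho_1$ be the point mass at $s_1$, and let $\varrho_{h+1}(s)=\|\mu_h(s)\|$. Every policy satisfies $\mathbb P_\pi(s_h=s)\le\varrho_h(s)$. By Assumption 2.1, each coordinate of $\mu_h$ has $\ell_1$ norm at most $\sqrt d$. Thus $\varrho_h$ has total mass at most $d^{3/2}$.

The noise $\zeta$ is independent of $\Lambda_h$, so a fixed state is exceptional with probability at most $2|\mathcal A|e^{-\iota}$. By Markov's inequality, the exceptional set has $\varrho_h$-mass above $\eta/H^2$ with probability at most $2|\mathcal A|d^{3/2}H^2e^{-\iota}/\eta$. Each coordinate of $\zeta$ exceeds $\alpha$ in magnitude with probability at most $2e^{-\iota}$. A union bound over the at most $MH$ answers finishes the proof. ∎

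### B.2 Proof of Theorem 3.2

Condition on Steps 1–3 of Algorithm 1. The tiers then consist of independent records from a fixed mixture. Since $V_{h+1}-W_{h+1}\in[0,1]$ and $\|g_h\|\le1$, Algorithm 2 submits valid queries, at most $M$ for each step.

The designer and Algorithm 2 together form an analyst that accesses the tiers only through the answers. We may therefore apply Proposition 3.1 with confidence parameter $\delta/3$. We work on the intersection of its event with those of Lemmas B.2 and B.4, which has probability at least $1-\delta$.

Fix one of the rewards. We show by backward induction on $h$ that $\|\theta_h\|\le6dH$ and

$$\big\|\Lambda_h^{1/2}\big(\theta_h-\theta_h^{V_{h+1}}\big)-\zeta/\alpha\big\|\le4.\tag{4}$$

The function $W_{h+1}(s_{h+1})$ belongs to $\Psi_h$. This follows from $W_H=0$ when $h=H-1$, and from the induction hypothesis otherwise. Proposition 3.1 and Lemma B.2(b) give

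$$\big\|y-\zeta+\hat{\mathbb E}^{\rm des}[g_hW_{h+1}]-\mathbb E[g_hV_{h+1}]\big\|\le2\alpha .$$

Together with Lemma B.3, this proves (4). It follows that $\|\theta_h\|\le H\sqrt d+\lambda^{-1/2}(4+\sqrt d)\le6dH$, which closes the induction.

Let $D_h=f_h-\mathbb P_hV_{h+1}$. Since $\mathbb P_hV_{h+1}\in[0,H-h]$, clipping does not increase the error, and $|D_h|\le H$. At a non-exceptional state, (4) gives $|D_h|\le\min\{5w_h,H\}\le5u_h$. By Lemmas B.2(a) and B.4,

$$\sup_\pi\ \mathbb E_\pi\sum_{h<H}|D_h(z_h)|\le15\eta+H^2\cdot\frac{\eta}{H^2}=16\eta.\tag{5}$$

For every policy $\pi$, telescoping gives

$$V_1(s_1)-V_1^\pi(s_1,r)=\mathbb E_\pi\sum_{h\le H}\big[V_h(s_h)-Q_h(z_h)\big]+\mathbb E_\pi\sum_{h<H}D_h(z_h).\tag{6}$$

The first term on the right is zero for the greedy policy and nonnegative for an optimal policy. By (5), the suboptimality of the greedy policy is at most $32\eta=\varepsilon$.

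It remains to count episodes. The calls to $\mathrm{Opt}$ use $\bar K\cdot\widetilde O(d^3H^6/\varepsilon^2)=\widetilde O(d^4H^7/\varepsilon^2)$ episodes. The batches use $\bar Kn_0=\widetilde O(d^4H^5/\varepsilon^2)$.

For the tiers, note that $1/\alpha\le\bar K/\eta$, $L=O(\sqrt{\log(dH/\varepsilon)})$, $\rho=e^{O(L)}$, and $1/\tau_0=7^L/\alpha$. Hence

$$Ln=\widetilde O\big(dH\sqrt M/\varepsilon+d^5H^3e^{O(L)}/\varepsilon^2\big).$$

Each test, correction, and regression takes polynomial time, and there are at most $HL(M+R_L)$ tests. ∎

### B.3 Proof of Theorem 4.1

The map $\mathrm{val}$ is monotone and commutes with adding constants. So it is $1$-Lipschitz in the maximum norm, and $V_h-W_h\in[0,1]$. Replace $\max_a$ by $\mathrm{val}$ in the definition of $\Psi_h$. The preceding proofs then give (5) and (6) for every joint policy.

Let $(\hat\pi,\hat\nu)$ be the output. The first term on the right of (6) is nonnegative for every pair $(\pi',\hat\nu)$ and nonpositive for every pair $(\hat\pi,\nu')$. Hence

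$$V_1^{\pi',\hat\nu}(s_1,r)\le V_1(s_1)+16\eta,\qquad V_1^{\hat\pi,\nu'}(s_1,r)\ge V_1(s_1)-16\eta ,$$

so the output is an $\varepsilon$-approximate NE. Each matrix game is solved by a linear program. The lower bound follows by taking $|\mathcal B|=1$. ∎

## Appendix C. Proofs for the Lower Bound

We may assume $N\ge1$ when choosing the number $J$ below, by replacing $N$ with $\max\{N,1\}$ there. Let

$$H_0=\lfloor(H-1)/2\rfloor\ge H/4,\qquad p=50\varepsilon/H_0\le1,\qquad J=10^4N.$$

**The MDP.** The states are a null state $o=s_1$, decision states $x_1,\dots,x_{d-1}$, and tickets $(j,i,\kappa)\in[d-1]\times[J]\times\{\pm1\}^M$. The actions are $\pm1$. The feature $\phi(x_j,+1)$ is the $j$-th coordinate vector, and every other pair has the $d$-th coordinate vector as its feature.

A *cell* is a pair $(h,j)$ with $h<H$ even and $j\in[d-1]$. There are $(d-1)H_0$ cells. For each cell and each $i\in[J]$, draw an independent uniform key $\kappa_{h,j,i}\in\{\pm1\}^M$. The transitions are as follows.

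- At odd steps, the next state is uniform over the decision states.
- At an even step $h$, the pair $(x_j,+1)$ leads with probability $p$ to the ticket $(j,i,\kappa_{h,j,i})$, where $i$ is uniform in $[J]$. Otherwise it leads to $o$.
- At even steps, all other pairs lead to $o$.

Every coordinate of $\mu_h$ is a probability distribution, so Assumption 2.1 holds.

**The designer.** The designer treats the cells independently. In each cell, every index $i$ starts out *active*, with score $Y_i=0$.

In round $t$, the designer draws $\vartheta_t$ uniformly from $[-1,1]$. It draws independent signs $c_i^t$ with mean $\vartheta_t$ for the active indices and sets $c_i^t=0$ for the others. At step $h+1$, the ticket $(j,i,\kappa)$ receives the reward

$$\tfrac12\big(1+\kappa(t)\,\kappa_{h,j,i}(t)\,c_i^t\big).$$

All other rewards equal $1/2$. In particular, a ticket with the true key has reward $(1+c_i^t)/2$.

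After seeing $\hat\pi^t$, the designer computes $\beta_t=2\hat\pi_h^t(+1\mid x_j)-1$ and adds $\beta_t(c_i^t-\vartheta_t)$ to each active score. An index becomes permanently inactive once its score exceeds $5\sqrt M$. Let $\bar c_t=J^{-1}\sum_ic_i^t$.

### C.1 Lemmas

**Lemma C.1.** Fix a cell, and let $I$ be the set of its indices whose tickets were observed during exploration. Then

$$\frac1M\sum_{t=1}^M\mathbf E\big[|\bar c_t|-\beta_t\bar c_t\big]\ge0.38-\frac{3.5\,\mathbf E|I|}{\sqrt M}.$$

*Proof.* Let $\mathcal F_t$ be generated by the exploration data, the learner's coins, the designer's draws before round $t$, and the first $t-1$ coordinates of all keys. Given $\mathcal F_t$, the key bits $\kappa_{h,j,i}(t)$ with $i\notin I$ are independent and uniform.

The reward $r^t$ depends on this cell's current draws only through the products $\kappa_{h,j,i}(t)c_i^t$. For active $i\notin I$, these products are uniform signs independent of $(\vartheta_t,c^t)$. Therefore, given $\mathcal F_t$ and $(c_i^t)_{i\in I}$, the decision $\beta_t$ is independent of $\big(\vartheta_t,(c_i^t)_{i\notin I}\big)$.

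*Observed indices.* Let $I_t$ be the active part of $I$. Under the uniform prior, the posterior mean of $\vartheta_t$ given these signs is $\sum_{i\in I_t}c_i^t/(|I_t|+2)$. The posterior mean of $\sum_{i\in I_t}(c_i^t-\vartheta_t)$ is exactly twice this quantity. Hence

$$\mathbf E\Big[\beta_t\sum_{i\in I_t}(c_i^t-\vartheta_t)\Big]=2\,\mathbf E[\beta_t\vartheta_t].$$

No score ever exceeds $5\sqrt M+2\le7\sqrt M$. Summing over $t$ gives

$$\sum_t\mathbf E[\beta_t\vartheta_t]\le3.5\sqrt M\,\mathbf E|I|.\tag{7}$$

*Unobserved indices.* For $i\notin I$, the score is a martingale whose increments have conditional second moment at most one. By Kolmogorov's maximal inequality, $i$ becomes inactive with probability at most $1/25$. Since $|I|\le N$, the expected fraction of inactive indices is at most $1/25+N/J$ in every round. Thus

$$\mathbf E|\bar c_t-\vartheta_t|\le J^{-1/2}+1/25+N/J\le0.06 .$$

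The map $x\mapsto|x|-\beta_tx$ is $2$-Lipschitz, and $\mathbf E|\vartheta_t|=1/2$. It follows that $\mathbf E[|\bar c_t|-\beta_t\bar c_t]\ge0.38-\mathbf E[\beta_t\vartheta_t]$. Combining this with (7) proves the lemma. ∎

### C.2 Proof of Theorem 3.3

At every even step, the state is uniform over the decision states under every policy. In a given cell, choosing $+1$ instead of $-1$ changes the expected next reward by $p\bar c_t/2$. The suboptimality in round $t$ is therefore

$$\mathrm{Gap}_t=\frac{p}{4(d-1)}\sum_{\rm cells}\big(|\bar c_t|-\beta_t\bar c_t\big)\le\frac{pH_0}2=25\varepsilon .$$

Exploration observes at most $NpH_0$ tickets in expectation, so $\sum_{\rm cells}\mathbf E|I|\le NpH_0$. Suppose that $Np\le(d-1)\sqrt M/50$. Lemma C.1 then gives

$$\frac1M\sum_t\mathbf E\,\mathrm{Gap}_t\ge\frac{pH_0}4\,(0.38-0.07)=3.875\,\varepsilon .$$

However, the learner succeeds with probability at least $0.9$ for every choice of keys. The same average is therefore at most $\varepsilon+0.1\cdot25\varepsilon=3.5\varepsilon$, which is a contradiction. Hence

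$$N>\frac{(d-1)\sqrt M}{50p}=\frac{(d-1)H_0\sqrt M}{2500\,\varepsilon}\ge\frac{dH\sqrt M}{20000\,\varepsilon}.\qquad∎$$

## Appendix D. Other Supporting Lemmas

**Lemma D.1.** Under Assumption 2.1, for any known reward and any $\varepsilon',\delta'\in(0,1)$, a polynomial-time algorithm returns an $\varepsilon'$-optimal Markov policy with probability at least $1-\delta'$. It uses $\widetilde O(d^3H^4/\varepsilon'^2)$ episodes, with polylogarithmic dependence on $1/\delta'$.

*Proof.* We use the online regret theorem of Zhong et al. (2021), which assumes linear transitions and known bounded rewards. When the followers have a single action, their algorithm is a known-reward version of the optimistic value iteration of Jin et al. (2020b). The theorem states that, with probability at least $1-\delta'/3$, its Markov policies have total regret

$$O\big(\sqrt{d^3H^4N'}\,\log(6dHN'/\delta')\big)$$

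over $N'$ episodes.

Choose $N'$ so that the average regret is at most $\varepsilon'/4$. At least half of the policies are then $\varepsilon'/2$-optimal. Sample $\lceil\log_2(3/\delta')\rceil$ of the policies independently and uniformly. Estimate their values to accuracy $\varepsilon'/4$ by rollouts, with total failure probability $\delta'/3$, and return the one with the largest estimate. ∎

**Lemma D.2.** Let $X_1,\dots,X_n$ be i.i.d. vectors of norm at most $c$ in a normed space of dimension $D$. With probability at least $1-e^{-x}$,

$$\Big\|\frac1n\sum_iX_i-\mathbf EX_1\Big\|\le\frac{c\,(\sqrt D+\sqrt{2x})}{\sqrt n}.$$

If the norm is Euclidean, $\sqrt D$ may be replaced by $1$.

*Proof.* For a Euclidean norm, the second moment bounds the expected deviation by $c/\sqrt n$. For a general norm, John's theorem gives a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt D\,\|\cdot\|$, so the expected deviation is at most $c\sqrt{D/n}$. Replacing one vector changes the deviation by at most $2c/n$. McDiarmid's inequality then gives the claim. ∎
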